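# Team Formation with Nearly Equal Budgets: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Wright and Vorobeychik (2015) state two guarantees for their team formation mechanism A-CEEI-TF. It is strategyproof-in-the-large, and it bounds envy by a single teammate if it clears the market exactly with the same allocation at every stage. We give a self-contained proof of both, in which fairness follows from comparing prices with one fixed threshold. Like the original proof, ours takes exact clearing to mean that no agent prefers an affordable bundle to its own, even a bundle too small to make a legal team. The mechanism's implementation omits undersized bundles from demand. Under that weaker notion of clearing, we show that the fairness guarantee holds when the minimum team size is at most two and can fail for every larger minimum.

## Introduction

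Dividing people into teams is difficult when they care who their teammates are. Hedonic games model such preferences, and much of their theory concerns whether a stable partition exists (Aumann and Drèze 1974; Bogomolnaia and Jackson 2002). Later work studies envy among teams of prescribed size (McKay, Cseh, and Manlove 2024; Deligkas et al. 2025).

Wright and Vorobeychik (2015) asked how to form teams when preferences are private. Their mechanism A-CEEI-TF gives agents nearly equal budgets of artificial money with which to buy teammates. It descends from competitive equilibrium from equal incomes (Varian 1974) and its approximate version for course allocation (Budish 2011). Their main theorem, Proposition 6 of their paper, gives an incentive guarantee and a conditional fairness guarantee.

Their fairness proof follows Budish's. After treating teammates separately, it assumes a violation and writes one inequality for each member of the envied bundle. It adds these inequalities and contradicts the resulting bound on a ratio of budgets through a chain of fractions.

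Shorter arguments are known for ordinary goods. Babaioff, Nisan, and Talgam-Cohen (2021, Proposition A.4 of the arXiv version) give a short proof of Budish's result. The shortest argument we know deletes the most expensive good, bounds its price by averaging, and compares the remaining fraction of the cost with a ratio of budgets. Deleting one expensive good is also central to Barman, Krishnamurthy, and Vaish (2018). We borrow that idea, but use a fixed threshold, so that we need no maximum and no ratios. The saving is substantial over the original proof and modest over the argument for goods.

This paper does three things.

1. It proves both guarantees, with exact clearing understood as the original proof uses it (Proposition 1). The incentive half is the usual serial dictatorship argument, which Wright and Vorobeychik sketch.
2. It shows that the fairness guarantee is false if agents may demand only bundles of legal size, as in the implementation (Proposition 2).
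3. It determines the size bounds for which the guarantee survives that restriction (Proposition 3).

The counterexample may be unexpected: with six agents, the restricted market can clear although no partition at all bounds envy by a single teammate.

## Mechanism Design Problem

Let $N$ be a set of $n$ agents. Agent $i$ has a value $u_i(j)\ge 0$ for each agent $j$, with $u_i(i)=0$, and values a set $C$ at $u_i(C)=\sum_{j\in C}u_i(j)$. A team is *legal* if its size lies in $[\underline{k},\overline{k}]$. We assume that $N$ has a partition into legal teams. Given such a partition, $T_j$ denotes the team of $j$, and $B_j=T_j\setminus\{j\}$ is the *bundle* of $j$.

**Incentive Compatibility.** We use Wright and Vorobeychik's definition. Replace each agent by a continuum of copies, all of them *price takers*: a change in one agent's report does not change the prices posted after a given history. A mechanism is *strategyproof-in-the-large* if truthful reporting is a dominant strategy in this market.

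**Fairness.** The envy of $i$ for $j$ is *bounded by a single teammate* if $u_i(C)\le u_i(B_i)$ for some set $C$ obtained from $B_j$ by deleting at most one member. A partition has this property if every pair $i,j$ does. Fairness is measured with respect to the reported values.

## Team Formation Mechanism

### Competitive Equilibrium from Equal Incomes

Call a bundle of unmatched agents *permitted* for an unmatched agent $i$ if it excludes $i$, forms a legal team with $i$, and leaves a set of agents that can be divided into legal teams. For prices $p$, write $p(C)=\sum_{j\in C}p_j$. Agent $i$ can *afford* $C$ if $p(C)$ is at most its budget $b_i$.

**Algorithm 1 (A-CEEI-TF; Wright and Vorobeychik 2015).**

1. Draw budgets $b_i\in[1,\bar b]$, where $\bar b<1+1/n$.
2. Draw an order on the agents.
3. Search for prices in $[0,\bar b]$ that approximately clear the market of unmatched agents.
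4. Make the first unmatched agent the *captain*. Its *menu* consists of the permitted bundles it can afford, or of all permitted bundles if it can afford none. Team it with the bundle on the menu that is best according to its report.
5. Return to step 3 while any agent is unmatched.

A *stage* is one pass through steps 3 and 4. We will not need to know how the price search works.

**Definition 1.** Prices $p$ *clear the market exactly*, inducing a partition into legal teams, if each agent $i$ can afford $B_i$ and

$$
u_i(C)\le u_i(B_i)\quad\text{whenever } p(C)\le b_i \text{ and } |C|\le \overline{k}-1. \tag{1}
$$

They give *restricted clearing* if (1) is required only for permitted bundles $C$.

It makes no difference whether $C$ may contain $i$ in (1), since deleting $i$ keeps the value and does not raise the cost. Condition (1) is what the original fairness proof uses, when it infers that an agent cannot afford a shortened bundle that it prefers to its own.

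The mechanism *induces the same allocation at each stage* if the bundles demanded at every stage are those of one partition. Each captain then takes its bundle in that partition, which is therefore the output.

**Proposition 1.** *(a) A-CEEI-TF is strategyproof-in-the-large. (b) If its prices clear the market exactly, in the sense of Definition 1, and induce the same allocation at each stage, then its output bounds envy by a single teammate.*

**Proof.** (a) Fix an agent $i$, the other reports, and all random draws. The report of $i$ does not affect prices, and step 4 reads only the captain's report. The run is therefore the same under every report of $i$ until $i$ becomes captain or is taken by another captain. If $i$ never becomes captain, its report has no effect. If it does, its menu is the same under every report, and the truth selects a best bundle from that menu.

(b) Let $p$ be the first-stage prices, and fix an agent $j$. If no member of $B_j$ costs more than $1/n$, then $C=B_j$ costs at most $1$. Otherwise, delete a member that costs more than $1/n$, leaving a set $C$ with

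$$
p(C)<b_j-1/n<1 .
$$

In both cases every agent can afford $C$, so by (1) no agent prefers $C$ to its own bundle. ∎

Part (a) holds for each realization of the random draws, and does not depend on which notion of clearing the search aims for. Part (b) gives slightly more than it states, since one deletion from $B_j$ serves all agents at once.

### Lower Bounds on Team Size

Wright and Vorobeychik's appendix computes demand over permitted bundles only. The implementation therefore certifies only restricted clearing. The shortened bundle $C$ may then be affordable and preferred, yet too small to be demanded. Their proof does not address this case.

One remedy is to count non-permitted bundles as worthless when measuring envy, much as Budish (2011) folds constraints into preferences. Our proof then applies under restricted clearing, because $C\setminus\{i\}$ is either permitted or worthless. For teams of one fixed size, however, this makes the guarantee vacuous, as Cookson et al. (2026, Section 6) observe for goods.

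Wright and Vorobeychik value shortened bundles additively, as we do. With that convention and restricted clearing, the fairness statement is false.

**Proposition 2.** *There are a six-agent instance with $\underline{k}=\overline{k}=3$, budgets, and prices that give restricted clearing and induce the same allocation at each stage, although no legal partition bounds envy by a single teammate.*

**Proof.** Take $\bar b=1.15<1+1/6$ and the data in Table 1.

| Agents | Value to each other agent | Budget | Price |
|---|---|---|---|
| 1, 2, 3 | 1 | in $[1.10,\,1.15]$ | 0.55 |
| 4, 5, 6 | 0 | in $[1,\,1.05)$ | 0.50 |

*Table 1: Restricted clearing without bounded envy.*

The permitted bundles are the pairs. Each of agents 1, 2, 3 can afford the other two, which form its unique favorite pair. Each of agents 4, 5, 6 can afford only the other two of 4, 5, 6, since any other pair costs at least $1.05$. So the prices give restricted clearing with teams $\{1,2,3\}$ and $\{4,5,6\}$. After either team leaves, the same prices induce the other.

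In this partition, agent 4 has utility $0$ and values $B_1=\{2,3\}$ at $2$. Every other legal partition puts two of agents 1, 2, 3 with some $j\in\{4,5,6\}$. The third then has utility $0$ and values $B_j$ at $2$. In each case, deleting one teammate leaves value $1>0$. ∎

These budgets have positive probability under independent uniform draws. No change to the price search can help, since every partition fails. That every partition can fail was already shown, with a different instance, by Wright and Vorobeychik (2015, Proposition 1). The new point is that this is compatible with restricted clearing.

The next result describes what remains true. Its proof is in the Appendix.

**Proposition 3.** *Consider runs of A-CEEI-TF whose prices give restricted clearing and induce the same allocation at each stage.*

*(a) If $\underline{k}\le 2$, the output bounds envy by a single teammate.*

*(b) For any size bounds, the envy of $i$ for $j$ is bounded by a single teammate if some member of $T_j$ has budget at most $b_i$.*

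*(c) For all $3\le\underline{k}\le\overline{k}$, there are an instance, budgets, and prices for which the output of such a run does not bound envy by a single teammate.*

## Conclusion

The fairness guarantee of A-CEEI-TF rests on one observation: an assigned bundle either costs at most $1$ already, or has a member whose price exceeds the whole spread of budgets. This proves the guarantee whenever clearing accounts for undersized bundles. If those bundles are excluded from demand but still valued additively, the guarantee holds for all instances exactly when the minimum team size is at most two. Strategyproofness-in-the-large holds in either case.

## References

Aumann, R. J., and Drèze, J. H. 1974. Cooperative games with coalition structures. *International Journal of Game Theory* 3(4):217–237.

Babaioff, M.; Nisan, N.; and Talgam-Cohen, I. 2021. Competitive equilibrium with indivisible goods and generic budgets. *Mathematics of Operations Research* 46(1). arXiv:1703.08150.

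Barman, S.; Krishnamurthy, S. K.; and Vaish, R. 2018. Finding fair and efficient allocations. In *ACM Conference on Economics and Computation*.

Bogomolnaia, A., and Jackson, M. O. 2002. The stability of hedonic coalition structures. *Games and Economic Behavior* 38(2):201–230.

Budish, E. 2011. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy* 119(6):1061–1103.

Cookson, B.; de Raaij, J.; Dupré la Tour, M.; and Shah, N. 2026. Balanced fair division. arXiv:2612.29275.

Deligkas, A.; Eiben, E.; Ioannidis, S. D.; Knop, D.; and Schierreich, Š. 2025. Balanced and fair partitioning of friends. arXiv:2503.10830.

McKay, M.; Cseh, Á.; and Manlove, D. 2024. Envy-freeness in 3D hedonic games. *Autonomous Agents and Multi-Agent Systems* 38:37.

Varian, H. R. 1974. Equity, envy, and efficiency. *Journal of Economic Theory* 9(1):63–91.

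Wright, M., and Vorobeychik, Y. 2015. Mechanism design for team formation. In *AAAI Conference on Artificial Intelligence*. arXiv:1501.00715.

## Appendix

### Proof of Proposition 3

For (a) and (b), use the first-stage prices. If $i\in T_j$, then $B_j\subseteq B_i\cup\{i\}$ and there is no envy, so assume $i\notin T_j$. Whether a bundle that excludes $i$ is permitted depends only on its size. Hence $B_m$ is permitted for $i$ whenever $m\in T_j$.

**(a)** Take the set $C\subseteq B_j$ from the proof of Proposition 1(b), which $i$ can afford. It suffices to show that $C$ is empty or permitted. This is clear if $C=B_j$, so suppose that $C$ is nonempty and one member was deleted.

Then $\overline{k}\ge|T_j|\ge 3$, so teams of sizes $2$ and $3$ are legal. The team $C\cup\{i\}$ has size $|T_j|-1\ge 2$ and is also legal. It leaves $n-|T_j|+1\ge 2$ agents, who can be divided into teams of sizes $2$ and $3$. Thus $C$ is permitted.

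**(b)** Let $m\in T_j$ have $b_m\le b_i$. Then $B_m$ is permitted and affordable for $i$, and it contains $B_j\setminus\{m\}$. Hence

$$
u_i(B_j\setminus\{m\})\le u_i(B_m)\le u_i(B_i).
$$

**(c)** Write $k=\underline{k}$, and let $n\ge\max(2k,\overline{k})$ be a multiple of $k$. Choose $\bar b$ and $\varepsilon$ with $1<1+\varepsilon<\bar b<1+1/n$. Divide the agents into blocks of size $k$. Call the members of one block *rich* and all other agents *poor*.

- Rich agents have price $\frac{1+\varepsilon}{k-1}$ and budgets in $[1+\varepsilon,\bar b]$.
- Poor agents have price $\frac{1}{k-1}$ and budgets in $[1,1+\frac{\varepsilon}{k-1})$.
- Every agent values each rich agent other than itself at $k$. Each poor agent also values the other members of its block at $1$. All remaining values are $0$.

Any $k$ agents cost at least $k/(k-1)>\bar b$, so affordable permitted bundles have exactly $k-1$ members. A rich agent can afford the rest of its block, which is its unique favorite of that size. A poor agent cannot afford a bundle of that size containing a rich agent, since it costs at least $1+\frac{\varepsilon}{k-1}$. Its unique favorite affordable bundle is therefore also the rest of its block.

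These statements remain true after whole blocks leave. So the prices give restricted clearing and induce the blocks at every stage. A poor agent has utility $k-1$, but values a rich agent's bundle at $k(k-2)\ge k$ after any one deletion. ∎
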